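# Learning Ising Models from Incomplete Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of an Ising model on $n$ spins, of $\ell_1$-width $\gamma$, from samples in which each spin is visible only with a small probability $q$. The means and pairwise correlations determine the model, and they can be estimated from $O(q^{-2}\log n)$ such samples. We prove that in high dimension, estimating the couplings nevertheless takes $q^{-\Theta(\gamma)}\log n$ samples. The lower bound holds for every estimator and uses no complexity assumption. For each fixed $\gamma>1$, the exponent of $1/q$ at accuracy $\varepsilon\to0$ is $(\frac12+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$. The upper bounds are attained in time nearly quadratic in $n$, and all results extend to randomly flipped spins. This answers, for parameter estimation, a question of Goel, Kane and Klivans (2019).

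## 1 Introduction

Graphical models are used to tell direct interactions apart from correlations that have a common cause. In a sensor network, for example, two readings may agree because one site influences the other, or because both respond to their surroundings. Separating the two explanations is harder when most of the sensors fail to report in any given round.

Goel, Kane and Klivans (2019) studied this problem for Ising models, with each spin observed independently with probability $q$. They showed that $\exp(O(\gamma/q))\,\varepsilon^{-4}\log n$ samples suffice to estimate every coupling to within $\varepsilon$, where $\gamma$ bounds the total weight at a spin. They left open how far the dependence on the failure rate can be improved. In other words: *how many incomplete samples does it take to replace a complete one?*

A natural guess is $q^{-2}$. The sufficient statistics involve only two spins at a time, and for fixed $n$ the guess is correct. One might then expect any larger cost to be a matter of computation.

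We show that the guess is wrong in high dimension, even with unlimited computation. The sample complexity behaves like $q^{-k}\log n$, for an exponent $k$ that grows with both the width and the required accuracy. Table 1 summarizes our bounds on $k$, with $\ell=\ln(1/\varepsilon)$.

| Regime | New bound (upper and lower) | Prev. lower bound | Prev. upper bound |
|---|---|---|---|
| $\varepsilon$ fixed, $\gamma\to\infty$ | $\Theta(\gamma)$ | $2$ | $O(\gamma)$ |
| $\gamma>1$ fixed, $\varepsilon\to0$ | $(\frac12+o(1))\,\ell/\ln\ell$ | $2$ | $(2+o(1))\,\ell/\ln\ell$ |

*Table 1. The exponent of $1/q$. The previous lower bound is the elementary one for a single edge. The previous upper bounds are obtained by running the algorithm of Jayakumar et al. (2026) on estimated moments.*

Our main contribution is the lower bound. We show that many couplings, each too weak to be located, can act together as a latent common cause. This cause cancels an edge of constant strength, and the cancellation is exposed only when many particular spins are seen in the same sample.

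### 1.1 Related work

Efficient algorithms for complete samples were given by Bresler (2015), Vuffray et al. (2016) and Klivans and Meka (2017). Hamilton et al. (2017) handled missing data in models of bounded degree, and Goel et al. (2019) in models of bounded width.

Montanari (2015) and Bresler et al. (2014) proved that learning from the sufficient statistics alone is computationally hard. Jayakumar et al. (2026) showed that approximate moments of order $O(\gamma+\ell)$ suffice, in time $n^{O(\gamma+\ell)}$, and asked about lower bounds on the order. Corollary 2.2 gives such a bound. Risteski and Vuong (2026) proved cryptographic hardness of the different task of learning to sample from models of bounded width. We credit the tools used in our proofs where they appear.

## 2 Setting and Result Statement

### 2.1 Ising models with independent failures

An Ising model is a distribution on $\{\pm1\}^n$ of the form
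$$
P(\sigma)\propto\exp\Big(\sum_{i<j}\theta_{ij}\sigma_i\sigma_j+\sum_i\theta_i\sigma_i\Big).
$$
The width of spin $i$ is $|\theta_i|+\sum_{j\ne i}|\theta_{ij}|$, and the width of the model is the largest width of a spin. The learner receives independent samples, each entry of which is corrupted independently in one of two ways.

- **Missing data:** the entry is shown with probability $q$, and is otherwise replaced by "?".
- **Flipped data:** the entry is negated with probability $(1-\sqrt q)/2$.

With this parametrization, all of our statements hold in both cases.

Given $\gamma$ and $\varepsilon$, let $N(n,q)$ be the least sample size for which some estimator achieves $\max_{i<j}|\hat\theta_{ij}-\theta_{ij}|\le\varepsilon$, with probability at least $2/3$, on every model of width at most $\gamma$. We write
$$
\ell=\ln\frac1\varepsilon,\qquad \kappa=\gamma+\frac{\ell}{\ln(e+\ell/\gamma)} .
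$$

### 2.2 Limitations on all estimators

**Theorem 2.1.** *For every $\gamma>1$ and $0<\varepsilon\le\frac1{12}$ there are an integer $k_-\ge2$ and a constant $C$ such that, for all $q\le1/C$ and $n\ge q^{-C}$,*
$$
N(n,q)\ \ge\ \frac{q^{-k_-}\,\ln n}{\ln^C(1/q)} .
$$
*For $\gamma\ge2$ we have $k_-=\Omega(\kappa)$, with an absolute constant. For each fixed $\gamma>1$ we have $k_-\ge(\frac12-o(1))\,\ell/\ln\ell$ as $\varepsilon\to0$.*

It follows that low-order moments fail to determine the couplings, even when their error is polynomially small.

**Corollary 2.2.** *For every $k<k_-$ there is $c>0$ such that the following holds for all large $n$. There are two models of width at most $\gamma$ whose moments of order at most $k$ agree to within $n^{-c}$, and for which some coupling differs by more than $\varepsilon$.*

### 2.3 A matching algorithm

For $\gamma\ge1$ and $\varepsilon\le1$, let $D$ be the least odd integer satisfying
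$$
D\ge2\gamma+1\qquad\text{and}\qquad 4e^{3\gamma}\gamma^{2D}\le\varepsilon\,(2D)!\,, \tag{1}
$$
and let $k_+=D+1$. The inequality $(2D)!\ge(2D/e)^{2D}$ gives $k_+=O(\kappa)$. For fixed $\gamma$ it gives $k_+\le(\frac12+o(1))\,\ell/\ln\ell$.

**Theorem 2.3.** *For all $q\in(0,1]$ and $n\ge2$,*
$$
N(n,q)=O\big(k_+\gamma^2e^{10\gamma}\varepsilon^{-4}\cdot q^{-k_+}\log n\big).
$$
*For fixed $\gamma$ and $\varepsilon$, the estimator runs in time $O(q^{-k_+}n^2\log^2n)$.*

Section 3 proves Theorem 2.3 and Section 4 proves the lower bounds. Lemmas not proved in the text are proved in the appendix.

## 3 The algorithm

Fix a spin $i$. Let $z_j=\sigma_i\sigma_j$ for $j\ne i$, and $z_i=\sigma_i$. Let $w_\star$ have entries $\theta_{ij}$ for $j\ne i$, and $\theta_i$ in position $i$. Given the other spins, $\sigma_i$ has law proportional to $e^{w_\star^\top z}$.

The interaction screening method (Vuffray et al., 2016) minimizes a convex function with gradient $-\mathbf E[z\,e^{-w^\top z}]$. We replace the exponential by a polynomial $p$. All that is needed is that the *ratio* $p(x)/p(-x)$ be close to $e^{2x}$. We therefore use the numerator of the diagonal Padé approximant, in Hermite's integral form:
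$$
p(x)=\frac1{(2D)!}\int_0^\infty e^{-t}\,t^D(t+2x)^D\,dt=\sum_{r=0}^Dp_rx^r .
$$

The data enter through estimated moments. For missing data, let $\tilde\sigma_j$ be $\sigma_j/q$ if the entry is shown and $0$ otherwise. For flipped data, let it be the observed sign divided by $\sqrt q$. For a monomial that reduces to $\prod_{j\in I}\sigma_j$, let $\hat M[\cdot]$ be the sample average of $\prod_{j\in I}\tilde\sigma_j$.

Expanding $p(-w^\top z)$ would produce about $n^D$ terms. We avoid this with the estimator of Hazan and Koren (2012), which draws a random degree and then draws coordinates according to the current weights. That estimator builds on Cesa-Bianchi et al. (2011) and Clarkson et al. (2012).

> **Algorithm 1** (run for each spin $i$). Parameters: $T$, $\eta>0$.
>
> 1. Let $\pi_1$ be uniform on $[n]\times\{\pm1\}$.
> 2. For $t=1,\dots,T$:
>    - Set $w_t[j]=\gamma\,(\pi_t(j,1)-\pi_t(j,-1))$ for all $j$.
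>    - Draw $r\in\{0,\dots,D\}$ with probability $p_r\gamma^r/p(\gamma)$.
>    - Draw $(j_1,b_1),\dots,(j_r,b_r)$ independently from $\pi_t$.
>    - Set $g_t[j]=(-1)^{r+1}p(\gamma)\,b_1\cdots b_r\,\hat M[z_jz_{j_1}\cdots z_{j_r}]$ for all $j$.
>    - Set $\pi_{t+1}(j,b)\propto\pi_t(j,b)\exp(-\eta\gamma b\,g_t[j])$.
> 3. Let $\bar w=\frac1T\sum_tw_t$, and output $\hat\theta_{ij}=\bar w[j]$ for $j>i$.

A product of $r+1$ coordinates of $z$ involves at most $r+1$ spins other than $\sigma_i$, and involves $\sigma_i$ only when $r$ is even. Since $D$ is odd, all moments used have order at most $k_+$.

### 3.1 Analysis

The proof rests on two lemmas. The first controls the estimated moments.

**Lemma 3.1.** *Let $0<\tau\le1$. With $O(kq^{-k}\tau^{-2}\log n)$ samples, with probability at least $0.9$, every moment of order at most $k$ is estimated to within $\tau$.*

The second shows that the objective is convex and that its bias is of order $2D$.

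**Lemma 3.2.** *We have $0<p_r\le1/r!$ for $0\le r\le D$. For $|x|\le\gamma$,*
$$
p'(x)\ge e^{-2\gamma}\qquad\text{and}\qquad\frac{|e^xp(-x)-e^{-x}p(x)|}{2\cosh x}\le\zeta:=\frac{\gamma^{2D}}{(2D)!}.
$$

*Proof (of Theorem 2.3).* Set
$$
\tau=\frac{\varepsilon^2e^{-5\gamma}}{32\gamma},\quad G=2\gamma e^\gamma,\quad T=\Big\lceil\frac{64\ln(10n)}{\tau^2}\Big\rceil,\quad \eta=\frac1G\sqrt{\frac{\ln 2n}{T}},
$$
and condition on the event of Lemma 3.1 with $k=k_+$. Let $F(w)=\mathbf E[\Psi(w^\top z)]$, where $\Psi'(x)=-p(-x)$. By Lemma 3.2, $F$ is convex on the ball $\|w\|_1\le\gamma$.

With exact moments, $g_t$ would be an unbiased estimate of $\nabla F(w_t)$. Since $p(\gamma)\le e^\gamma$, its bias is at most $e^\gamma\tau$ in each coordinate, and $\|g_t\|_\infty\le2e^\gamma$. The standard regret bound for exponential weights gives
$$
\sum_tg_t^\top(w_t-w_\star)\le\frac{\ln 2n}\eta+\frac{\eta G^2T}2\le2G\sqrt{T\ln2n}.
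$$
The martingale differences $(\mathbf E_t[g_t]-g_t)^\top(w_t-w_\star)$ are bounded by $4G$. Azuma's inequality and convexity therefore give, with probability at least $1-1/(10n)$,
$$
F(\bar w)-F(w_\star)\le8G\sqrt{\ln(10n)/T}+G\tau\le\xi:=\varepsilon^2e^{-4\gamma}/8 .
$$

Let $\Delta=\bar w-w_\star$ and $s^2=\mathbf E[(\Delta^\top z)^2]$. Conditioning on all spins other than $i$ and applying Lemma 3.2 shows that $|\nabla F(w_\star)^\top\Delta|\le\zeta\,\mathbf E|\Delta^\top z|\le\zeta s$. The bound on $p'$ then yields $\xi\ge-\zeta s+\frac12e^{-2\gamma}s^2$, so that
$$
s\le2e^{2\gamma}\zeta+e^\gamma\sqrt{2\xi}.
$$
For $j\ne i$, the variance of $\sigma_j$ given all other spins is at least $e^{-2\gamma}$, and hence $|\Delta_j|\le e^\gamma s$. By (1), this is at most $\varepsilon$. A union bound over $i$ proves the accuracy claim. With $N$ samples, each of the $nT$ iterations takes time $O(nNk_+)$. ∎

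## 4 The lower bound

In this section $\gamma>1$ and $\varepsilon\le\frac1{12}$ are fixed. Constants may depend on them, $q$ is sufficiently small, and "polylog" stands for $\ln^{O(1)}(1/q)$. For a sign vector $y$ we write $\chi(y)=\prod_ly_l$.

We use the affinity $A(P,Q)=\sum\sqrt{PQ}$ and the squared Hellinger distance $H^2=1-A$. Recall that $H$ is a metric that does not increase under processing. Also, $A$ is multiplicative over products, $H^2\le\mathrm{TV}$, and $1-\mathrm{TV}\ge A^2/2$.

The proof has three parts. We first describe two experiments that differ in the interaction of two spins but are hard to tell apart. We then embed the first experiment in an Ising model. Finally, we produce the second from the first by adding weak couplings at unknown locations.

### 4.1 Two experiments

For $u,v\in\{\pm1\}$, let $\mathbf E_{uv}$ refer to a vector $a\in\{\pm1\}^{2L}$ with independent coordinates. The first $L$ have mean $\mu u$ and the last $L$ have mean $\mu v$. We call $f:\{\pm1\}^{2L}\to[-1,1]$ *$k$-blind with advantage $\alpha$* if
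$$
\mathbf E_{uv}[f(a)\mid a_I]=\alpha uv\qquad\text{for all }u,v\text{ and all }|I|\le k .
$$
Such a function predicts $uv$, and no $k$ coordinates of $a$ tell whether the prediction is right. Scaling $f$ gives any smaller advantage.

**Lemma 4.1.** *Let $0<\mu\le\frac12$ and $k\ge0$.*

*(i) For $L=2k+1$ there is a $k$-blind function with advantage $(\mu^2/2)^{k+1}$.*

*(ii) For odd $L\ge C_\mu(k+1)$ there is one with advantage $\frac14$, where $C_\mu$ depends only on $\mu$.*

The next lemma produces a weak parity interaction from latent spins. The use of latent spins for this purpose is known from restricted Boltzmann machines (see Bresler et al., 2019).

**Lemma 4.2.** *Fix an even $K\ge2$. For small $\delta>0$ there are a set $\mathcal S\subset\{\pm1\}^K$ and a positive $\lambda=\Theta(\delta^K)$ such that, as a function of $y\in\{\pm1\}^K$,*
$$
\prod_{c\in\mathcal S}\cosh(\delta\,c^\top y)\ \propto\ 1-\lambda\chi(y).
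$$

Fix a $k$-blind function $f$ with advantage $\alpha=3\varepsilon$, and a constant $\nu\in(0,1)$. Let $K\in\{k+1,k+2\}$ be even, let $\delta=q^{k+1}$, and take $\lambda$ from Lemma 4.2. Let $\rho$ be the power of two in $[\lambda,2\lambda)$, and set
$$
m=\Big\lceil\frac1{\operatorname{artanh}(\lambda\rho\nu^K)}\Big\rceil=\Theta(\lambda^{-2}),\qquad
\omega=\tanh\big(m\operatorname{artanh}(\lambda\rho\nu^K)\big)\in[\tanh1,\tanh2].
$$

The experiment $Q_0$ is the following.

1. Draw uniform signs $u,v$, and draw $a$ as in $\mathbf E_{uv}$.
2. Draw a sign $r$ with mean $f(a)$.
3. Draw $x_1,\dots,x_m\in\{\pm1\}^K$ independently, each with law $2^{-K}(1+\rho r\chi(x))$.
4. Draw independent signs $y_{jl}$ with means $\nu x_{jl}$.

The experiment $Q_1$ is proportional to $Q_0\cdot\Phi$, where
$$
\Phi=(1+\omega\alpha uv)\prod_{j=1}^m\big(1-\lambda\chi(y_j)\big). \tag{2}
$$
The first factor of $\Phi$ couples $u$ to $v$. The remaining factors are there to conceal this coupling.

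A *site* is either a coordinate $a_l$ or a pair $(x_{jl},y_{jl})$. Given a set of revealed sites, the *view* consists of $u$, $v$ and the values of those sites.

**Lemma 4.3.** *Suppose the sites are revealed independently, each with probability at most $\bar q$. The squared Hellinger distance between the views under $Q_0$ and $Q_1$, averaged over the revealed set, is $O(\bar q^{\,k+1}+\lambda^2)$.*

### 4.2 Embedding in an Ising model

The bit $r$ must influence $m\gg1/q$ other variables and still remain unseen. We achieve this by splitting the wires of a circuit into random shares, as in the private circuits of Ishai et al. (2003). Circuits were embedded in Markov random fields with hidden nodes by Bogdanov et al. (2008). Our gate uses the commutator identity of Barrington (1989) and the randomized tableaux of Kilian (1988) and Dwork et al. (1992).

**Lemma 4.4.** *Let each of three bits be given as the XOR of at most $t$ shares. The first two bits may be the same, with the same shares. There is a system of $O(t^2)$ constraints, on the shares and on $O(t^2)$ internal bits, with the following properties.*

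*(a) Each constraint says that a nonnegative integer-valued quadratic polynomial vanishes. The number of variables and the coefficients of this polynomial are bounded by an absolute constant. Each bit occurs in at most four constraints.*

*(b) The system can be solved for the internal bits exactly when the third bit is the NAND of the first two. The number of solutions is then independent of the shares.*

*(c) For any $j<t$ constraints there is a set of at most $j$ shares such that, under a uniformly random solution, the law of the bits in these constraints depends only on those shares.*

Enforcing constraints requires large weights. To reduce the width, we represent a bit by the phase of a block of spins with nearly independent terminals, in the manner of Sly (2010). We need the error to be exponentially small. Put
$$
\beta=\min\{\tfrac{1+\gamma}2,\tfrac32\},\qquad s=\tfrac{\beta-1}2 ,
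$$
so that $\beta+2s\le\gamma$ and $s\le\frac14$.

**Lemma 4.5.** *There is $b_0\in(0,\frac12]$, depending only on $\beta$, with the following property. For all $T,R\ge1$ there is an Ising model of width at most $\beta+s$ on $\mathrm{poly}(T,R)$ spins, with $T$ distinguished spins called terminals, and there are $b_1,\dots,b_T\in[b_0,1)$, such that each configuration $\tau$ of the terminals has probability*
$$
(1\pm e^{-R})\cdot\frac12\sum_{x=\pm1}\ \prod_{i=1}^T\frac{1+b_ix\tau_i}2 .
$$

We now fix $\nu=b_0\tanh s$ and
$$
\mu_L=b_0\tanh\big(\min\{s,\gamma/(2L)\}\big).
$$

The following comparison reduces flipped data to missing data. It is a known form of the strong data-processing inequality (see Polyanskiy and Wu, 2017).

**Lemma 4.6.** *For any two distributions on $\{\pm1\}^n$ and any $q$, their Hellinger distance under flipped data is at most their distance under missing data.*

We can now state the main lemma.

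**Lemma 4.7.** *Suppose $f$ is $k$-blind for $\mu=\mu_L$. There is an Ising model $P_0$ of width at most $\gamma$ on $q^{-O(1)}$ spins, among them $u$, $v$ and the $y_{jl}$, with the following properties.*

*(i) The spins $u,v$ are not coupled and have width at most $\gamma/2$. Each $y_{jl}$ has width at most $\frac14$.*

*(ii) If $P_1\propto P_0\cdot\Phi$, then the laws of one corrupted sample from $P_0$ and from $P_1$ satisfy $H^2\le q^{k+1}\,\mathrm{polylog}$.*

*Proof.* **Step 1: a circuit.** Round $f$ to dyadic values with error at most $q^{k+1}$. Summing out $x$ and $y$ turns the product in (2) into a multiple of $1-\omega r$, which lies between positive constants. The rounding therefore changes $Q_0$ and $Q_1$ by $O(q^{k+1})$ in total variation.

Build a circuit of NAND gates fed by uniform random bits. Its *head* outputs a uniform $a$ and computes $r$. Further gates copy $r$ to $m$ *leaves*. Leaf $j$ uses its copy and its own random bits to output $x_j$. The number of gates is $S=O(m\log(1/q))=q^{-O(1)}$.

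By inserting pairs of negations, we may assume that each wire belongs to at least one and at most three gates. We may also assume that each output wire belongs to a single gate, which is a negation whose input wire feeds no other gate.

**Step 2: a model with large weights.** Fix a constant integer $d$ with $Sq^{d/2}\le q^{k+1}$, and let $t=12d+1$. Split each wire that is not an output into $t$ shares. An output wire is its own single share. Impose the system of Lemma 4.4 at every gate, and let $\mathrm{pen}$ be the sum of all the quadratic polynomials.

Regard the shares and internal bits as spins, and call them *heavy*. Call $u,v$ and the $y_{jl}$ *light*. Give a configuration the weight
$$
e^{-W\cdot\mathrm{pen}}\ \prod_{l\le L}(1+\mu ua_l)\prod_{l>L}(1+\mu va_l)\prod_{j,l}(1+\nu x_{jl}y_{jl}). \tag{3}
$$
This is an Ising model in which each heavy spin has $O(1)$ neighbors and weights of size $O(W)$. We call (3) *case 0*, and (3) multiplied by $\Phi$ *case 1*.

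Condition on $\mathrm{pen}=0$. By Lemma 4.4(b), the law of $(u,v,a,r,x,y)$ is then $Q_0$ in case 0 and $Q_1$ in case 1. In both cases, given the wire values and the light spins, the sharings are uniform and independent. Given the shares, the gates hold independent uniform solutions.

We claim that $\Pr[\mathrm{pen}\ne0]\le q^{k+1}$ in both cases, for some $W=O(\log(1/q))$. This needs an argument because $\Phi$ can be very large. Summing out the light spins leaves, up to normalization, the factor
$$
\Gamma=\psi(a)\prod_j\big(1-\lambda'\nu^K\chi(x_j)\big),
$$
where $\psi=\Theta(1)$, and $\lambda'$ is $0$ in case 0 and $\lambda$ in case 1.

Consider the configurations in which $F$ is the set of gates with nonzero penalty. Summing out the internal bits of a gate in $F$ gives at most $O(e^{-W})$ times the solution count in Lemma 4.4(b). The wire values are determined by the random input bits and by the values of the $|F|$ wires that leave $F$.

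Fix these $|F|$ values and the random bits of the head. Each leaf then receives a fixed bit, and the leaves are independent. The factor of $\Gamma$ belonging to a leaf with no gate in $F$ has mean at most $1+\lambda\rho\nu^K$. The factor of any other leaf is at most $2$. Since $m\lambda\rho\nu^K\le2$, the mean of $\Gamma$ is $O(2^{|F|})$. For $F=\emptyset$ it is also $\Omega(1)$. Hence, for a constant $c$,
$$
\Pr[\mathrm{pen}\ne0]\le O(1)\sum_{F\ne\emptyset}(ce^{-W})^{|F|}=O\big((1+ce^{-W})^S-1\big),
$$
which proves the claim.

**Step 3: reducing the width.** Replace each heavy spin by a block from Lemma 4.5, with $T=O(W)$. Split each coupling between heavy spins, and each field, into $O(W)$ pieces $w$ with $|\tanh w|\le b_0^2\tanh s$.

For a piece that joins two heavy spins, take a fresh terminal in each of the two blocks, with parameters $b$ and $b'$. Couple these terminals with the weight $J$ defined by $bb'\tanh J=\tanh w$. For a piece of a field, or for a coupling $w$ to a light spin, use one fresh terminal and $b\tanh J=\tanh w$. The resulting model is $P_0$.

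Every new weight has $|J|\le s$, so every spin in a block has width at most $\beta+2s\le\gamma$. The $L$ weights at $u$ are each at most $\gamma/(2L)$, and likewise at $v$. Each $y_{jl}$ has one coupling. This proves (i).

For the analysis, replace the terminal law of each block by the exact mixture in Lemma 4.5, and keep the law of the block given its terminals. Before normalization, each weight changes by a factor of $1\pm O(e^{-R})$ per block. For a suitable $R=O(\log(1/q))$, both $P_0$ and $P_1$ therefore move by $O(q^{k+1})$ in total variation. The blocks have polylog size.

Identify the sign $x$ in the mixture with the heavy spin that the block replaces. For two independent terminals with means $bx$ and $b'x'$,
$$
\mathbf E[e^{J\tau\tau'}]\propto1+bb'\tanh(J)\,xx'\propto e^{wxx'},
$$
and similarly for one terminal. So the heavy and light spins follow the model of Step 2 exactly.

Given these spins, the coupled pairs of terminals and the remaining single terminals are independent. The law of each depends only on the heavy or light spins at its ends. Given the terminals, the blocks are independent. All of these conditional laws are the same in the two cases. At a further cost of $q^{k+1}$ in total variation, we condition on $\mathrm{pen}=0$.

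**Step 4: simulating a sample.** By Lemma 4.6 it suffices to treat missing data. The set of shown positions has the same law in both cases. Thus $H^2$ is the average, over this set, of the squared distance between the laws of the shown values.

Say that a heavy spin is *hit* if some spin of its block is shown. Each gate has $O(1)$ heavy spins. So the probability that some gate has at least $d$ hit spins is at most
$$
S\,(q\,\mathrm{polylog})^d\le Sq^{d/2}\le q^{k+1}.
$$

Reveal a site if a heavy spin in the gate of its output wire is hit, or if its light spin is shown. These events depend on disjoint sets of positions for different sites. They are therefore independent, and each has probability at most $\bar q=q\,\mathrm{polylog}$.

Fix a set of shown positions for which every gate has fewer than $d$ hit spins. Call a constraint *open* if it contains a hit spin. Every heavy neighbor of a hit spin lies in an open constraint, and every light neighbor of it is in the view. By Step 3, the shown values can thus be generated from the view and the bits of the open constraints.

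Each gate has fewer than $4d$ open constraints. By Lemma 4.4(c), the law of their bits depends on at most $4d$ shares per gate, and so on at most $12d<t$ shares of any wire. For a wire that is not an output, these shares are uniform and independent of all wire values and light spins. An output wire is involved only if its gate has an open constraint, and then its site is revealed.

The shown values can therefore be generated from the view alone, by one procedure that serves both cases. Lemma 4.3 and the triangle inequality give $H^2=O(\bar q^{\,k+1}+\lambda^2+q^{k+1})$, which proves (ii). ∎

### 4.3 Hiding the weak couplings

The distribution $P_1$ is not itself an Ising model, but by Lemma 4.2 it is the marginal of one. Our models have no latent spins, so we hide each additional spin among many isolated ones.

*Proof (of Theorem 2.1).* Suppose that for some $L$ there is a $k$-blind function with $\mu=\mu_L$ and advantage $3\varepsilon$. We prove the bound with exponent $k+1$, and then choose $k$.

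**The hard instances.** A *copy* consists of the model $P_0$ together with $G=m|\mathcal S|$ *groups* of $\lfloor\sqrt n\rfloor$ isolated spins. The groups are indexed by $(j,c)\in[m]\times\mathcal S$.

A copy of type 0 has no further couplings. In a copy of type 1 we couple $u$ and $v$ with weight $\theta^*=\operatorname{artanh}(\omega\alpha)$. We also choose a uniformly random spin in each group $(j,c)$, and couple it to $y_{jl}$ with weight $\delta c_l$, for $l=1,\dots,K$. These choices are made once, and are shared by all samples.

We have $2\varepsilon<\theta^*<\frac12$. By Lemma 4.7(i), both types have width at most $\gamma$ when $q$ is small. By Lemma 4.2, summing out the groups in a copy of type 1 gives exactly $P_1$, whichever spins were chosen.

For $n\ge q^{-C}$ with $C$ large, both $G$ and the size of $P_0$ are at most $n^{1/20}$. We can then fit $\lceil n^{1/20}\rceil$ disjoint copies into $n$ spins, and leave the remaining spins isolated. Give the copies independent uniform types. Since $\theta^*>2\varepsilon$, an $\varepsilon$-accurate estimate identifies every type.

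**One copy.** Let $h=q^{k+1}\mathrm{polylog}\ge q^{k+1}$ be the bound of Lemma 4.7(ii). Suppose the number of samples is $N\le(\ln n)/(100h)$. Let $\mathcal P_0$ and $\mathcal P_1$ be the laws of the data in one copy of each type. Let $\mathcal P_1'$ be obtained from $\mathcal P_1$ by making all group spins independent and uniform before the corruption.

In a copy of type 1, condition on the uncorrupted values, in all $N$ samples, of the spins outside the groups. The groups are then independent. In any one group, the chosen spin has means $e_1,\dots,e_N$ in the $N$ samples, with $|e_t|\le K\delta$. Let $z_{t,i}$ be the value of the $i$-th spin of the group in sample $t$. The density of the group with respect to the uniform law is the average over $i$ of $\prod_t(1+e_tz_{t,i})$. Under the uniform law, its variance is
$$
\frac{\prod_t(1+e_t^2)-1}{\lfloor\sqrt n\rfloor}\le\frac{e^{NK^2\delta^2}}{\lfloor\sqrt n\rfloor}\le\frac{n^{1/10}}{\lfloor\sqrt n\rfloor}.
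$$
Taking square roots and summing over the groups gives $\mathrm{TV}(\mathcal P_1,\mathcal P_1')=O(n^{-3/20})$.

On the other hand,
$$
A(\mathcal P_0,\mathcal P_1')\ge(1-h)^N\ge e^{-2hN}\ge n^{-1/50}.
$$
So $1-\mathrm{TV}(\mathcal P_0,\mathcal P_1)\ge\frac14n^{-1/25}$ for large $n$. Any guess of the type of one copy therefore errs with probability at least $\frac18n^{-1/25}$.

**All copies.** The copies are independent, together with their types and their data. The probability of guessing every type correctly is thus at most $\exp(-\frac18n^{1/20-1/25})$, which is below $2/3$ for large $n$. This proves the bound with exponent $k+1$.

The same argument gives the exponent $2$. Take $P_0$ to be two independent uniform spins and $P_1\propto1+3\varepsilon uv$, with no groups. Then $H^2\le q^2$.

**Choosing $k$.** We have $\mu_L\ge\frac12b_0s\min\{1,\gamma/L\}$. Lemma 4.1(i) therefore supplies the required function whenever
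$$
(k+1)\Big(C_\beta+2\ln\Big(1+\frac{k+1}\gamma\Big)\Big)\le\ell-\ln3, \tag{4}
$$
where $C_\beta$ depends only on $\beta$. For fixed $\gamma>1$, this allows $k+1=(\frac12-o(1))\,\ell/\ln\ell$.

For $\gamma\ge2$ we have $\beta=\frac32$ and $s=\frac14$, so $b_0$ and $C_\beta$ are absolute constants. Since $\ell-\ln3\ge\ell/2$, condition (4) holds for $k+1=\lfloor c\,\ell/\ln(e+\ell/\gamma)\rfloor$ with a small absolute $c>0$. Alternatively, let $L$ be the largest odd integer not exceeding $2\gamma$. Then $\mu_L=b_0\tanh\frac14$, and Lemma 4.1(ii) allows $k+1=\lfloor c\gamma\rfloor$.

Let $k_-$ be the largest of $2$ and the values of $k+1$ obtained above. It satisfies both bounds in the theorem. ∎

*Proof (of Corollary 2.2).* Take $C$ from Theorem 2.1, and let $q=n^{-1/C}$ and $c=1/(3C)$. By Lemma 3.1, $O(q^{-k-2/3}\log n)$ samples give all moments of order at most $k$ to within $\frac12n^{-c}$. If the two models did not exist, then any model of width at most $\gamma$ that fits these estimates to that tolerance would be $\varepsilon$-accurate. Since $k_-\ge k+1$, this contradicts Theorem 2.1 for large $n$. ∎

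## 5 Conclusions and Open Questions

We have determined the exponent of $1/q$ in the sample complexity of estimating a high-dimensional Ising model under independent failures. For $\gamma\ge2$ it is $\Theta(\kappa)$, and for every $\gamma>1$ its leading constant as $\varepsilon\to0$ is $\frac12$. To this precision, unlimited computation gives no advantage over an algorithm whose running time is nearly quadratic in $n$.

Our hard instances contain very weak couplings. The lower bound therefore does not cover graph recovery under a promise that every nonzero coupling exceeds a fixed constant, although the upper bound does. It would be interesting to know whether this promise lowers the exponent for estimators with unlimited computation. The lower bound also leaves open the widths $\gamma\le1$, and the regime in which $q$ is fixed while $\gamma$ grows.

## References

- Barrington, D. A. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS*, 1989.
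- Bogdanov, A., Mossel, E., and Vadhan, S. The complexity of distinguishing Markov random fields. *RANDOM*, 2008.
- Bresler, G. Efficiently learning Ising models on arbitrary graphs. *STOC*, 2015.
- Bresler, G., Gamarnik, D., and Shah, D. Hardness of parameter estimation in graphical models. *NIPS*, 2014.
- Bresler, G., Koehler, F., and Moitra, A. Learning restricted Boltzmann machines via influence maximization. *STOC*, 2019.
- Cesa-Bianchi, N., Shalev-Shwartz, S., and Shamir, O. Online learning of noisy data. *IEEE Trans. Inf. Theory*, 2011.
- Clarkson, K. L., Hazan, E., and Woodruff, D. P. Sublinear optimization for machine learning. *JACM*, 2012.
- Dachman-Soled, D., Feldman, V., Tan, L.-Y., Wan, A., and Wimmer, K. Approximate resilience, monotonicity, and the complexity of agnostic learning. *SODA*, 2015.
- Dwork, C., Feige, U., Kilian, J., Naor, M., and Safra, S. Low communication 2-prover zero-knowledge proofs for NP. *CRYPTO*, 1992.
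- Goel, S., Kane, D. M., and Klivans, A. R. Learning Ising models with independent failures. *COLT*, 2019.
- Hamilton, L., Koehler, F., and Moitra, A. Information theoretic properties of Markov random fields, and their algorithmic applications. *NIPS*, 2017.
- Hazan, E. and Koren, T. Linear regression with limited observation. *ICML*, 2012.
- Ishai, Y., Sahai, A., and Wagner, D. Private circuits: securing hardware against probing attacks. *CRYPTO*, 2003.
- Jayakumar, A., Shukla, S., Vuffray, M., Lokhov, A. Y., and Misra, S. Computationally sufficient statistics for Ising models. arXiv:2602.12449, 2026.
- Kilian, J. Founding cryptography on oblivious transfer. *STOC*, 1988.
- Klivans, A. R. and Meka, R. Learning graphical models using multiplicative weights. *FOCS*, 2017.
- Montanari, A. Computational implications of reducing data to sufficient statistics. *Electron. J. Stat.*, 2015.
- Polyanskiy, Y. and Wu, Y. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 2017.
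- Risteski, A. and Vuong, T.-D. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.
- Sly, A. Computational transition at the uniqueness threshold. *FOCS*, 2010.
- Vuffray, M., Misra, S., Lokhov, A. Y., and Chertkov, M. Interaction screening: efficient and sample-optimal learning of Ising models. *NIPS*, 2016.

## A Proofs

### A.1 Proof of Lemma 3.1

Given $\sigma$, the variables $\tilde\sigma_j$ are independent. Each has mean $\sigma_j$, second moment $1/q$ and absolute value at most $1/q$. A product of at most $k$ distinct ones is therefore unbiased, and its second moment and absolute value are both at most $q^{-k}$. By Bernstein's inequality, an average of $N$ such products errs by more than $\tau$ with probability at most $2\exp(-\Omega(Nq^k\tau^2))$. Take a union bound over the at most $(n+1)^k$ moments. ∎

### A.2 Proof of Lemma 3.2

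Expanding the integral gives
$$
p_r=\frac1{r!}\prod_{i=0}^{r-1}\frac{2D-2i}{2D-i}\in\Big(0,\frac1{r!}\Big].
$$
Differentiating it gives $p'(x)=\mathbf E[(1+2x/Y)^{D-1}]$, where $Y$ has the Gamma distribution with shape $2D$. The exponent $D-1$ is even, and $\mathbf E[1/Y]=1/(2D-1)$. Since $2\gamma/(2D-1)\le\frac12$, Jensen's inequality yields
$$
p'(x)\ge\Big(1-\frac{2\gamma}{2D-1}\Big)^{D-1}\ge\exp\Big(-\frac{4\gamma(D-1)}{2D-1}\Big)\ge e^{-2\gamma}.
$$
Finally, substituting $y=t+x$ gives $e^{-x}p(x)=\frac1{(2D)!}\int_x^\infty e^{-y}(y^2-x^2)^Ddy$. Hence
$$
|e^xp(-x)-e^{-x}p(x)|=\frac1{(2D)!}\Big|\int_{-x}^xe^{-y}(y^2-x^2)^Ddy\Big|\le\frac{x^{2D}}{(2D)!}\cdot2\sinh|x| ,
$$
which implies the last claim. ∎

### A.3 Proof of Lemma 4.1

**(i)** Write $(1-U)^{-1/2}=\sum_ic_iU^i$. The $c_i$ are positive, and $\sum_{i+j=r}c_ic_j=1$ for each $r$. With $U=1-x^2/\mu^2$ and $V=1-y^2/\mu^2$, define
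$$
F(x,y)=\alpha\,\frac{xy}{\mu^2}\sum_{i+j\le k}c_ic_jU^iV^j .
$$
Near the point $(\mu u,\mu v)$, the untruncated series equals the constant $\alpha uv$. Both $U$ and $V$ vanish at this point. So $F$ equals $\alpha uv$ there, and all of its derivatives of orders $1,\dots,k$ vanish there.

The degree of $F$ in each variable is at most $L=2k+1$. The absolute values of its coefficients sum to at most
$$
\alpha\mu^{-2}\sum_{r\le k}(2/\mu^2)^r\le\alpha(2/\mu^2)^{k+1}=1 .
$$
Define $f$ by replacing each power $x^i$ with the average of all products of $i$ distinct coordinates among $a_1,\dots,a_L$. Do the same for $y^j$ with the other $L$ coordinates. Then $f$ is multilinear, $|f|\le1$ on the cube, and $f(x,\dots,x,y,\dots,y)=F(x,y)$.

By symmetry, each mixed derivative of $f$ in distinct coordinates, taken at the mean of $a$, is a multiple of the corresponding derivative of $F$. Now $\mathbf E_{uv}[f\mid a_I]$ is the value of $f$ when the coordinates outside $I$ are set to their means. Its Taylor expansion about the mean involves only derivatives of order at most $|I|\le k$. It therefore equals $\alpha uv$.

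**(ii)** We correct the majority function by low-degree polynomials, as is done in the study of approximate resilience (Dachman-Soled et al., 2015).

For $u=\pm1$, consider the product law on $\{\pm1\}^L$ with means $\mu u$. Let $\Pi_u$ be the orthogonal projection, under this law, onto polynomials of degree at most $k$. The orthonormal basis consists of products of factors $(a_l-\mu u)/\sqrt{1-\mu^2}$, each at most $\sqrt3$ in absolute value. So for every function $g$,
$$
\|\Pi_ug\|_\infty\le\Delta\,\mathbf E_u|g|,\qquad \Delta=3^k\sum_{j\le k}\binom Lj\le\Big(\frac{3eL}{k+1}\Big)^{k+1}.
$$

For a pair $g=(g_1,g_{-1})$ of polynomials of degree at most $k$, let $\|g\|=\max_u\|g_u\|_\infty$. Define $h_g(a)=g_{\mathrm{maj}(a)}(a)$ and $(\mathcal Tg)_u=\Pi_uh_g$. By Hoeffding's inequality, the majority differs from $u$ with probability at most $e^{-\mu^2L/2}$. Hence
$$
\|(\mathcal Tg)_u-g_u\|_\infty=\|\Pi_u(h_g-g_u)\|_\infty\le2\Delta e^{-\mu^2L/2}\|g\|\le\tfrac12\|g\|
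$$
once $L\ge C_\mu(k+1)$. The linear map $\mathcal T$ thus has an inverse of norm at most $2$.

Take $g=\mathcal T^{-1}(\frac12,-\frac12)$. Then $|h_g|\le1$ and $\Pi_uh_g=u/2$, so $\mathbf E_u[h_g\mid a_I]=u/2$ whenever $|I|\le k$. The function $f(a)=h_g(a_1,\dots,a_L)\,h_g(a_{L+1},\dots,a_{2L})$ is as required. ∎

### A.4 Proof of Lemma 4.2

For $b=\pm1$, let $\mathcal S_b=\{c:\chi(c)=b\}$ and $A_b=\prod_{c\in\mathcal S_b}\cosh(\delta\sum_lc_l)$. The substitution $c_l\mapsto c_ly_l$ shows that
$$
\prod_{c\in\mathcal S_b}\cosh(\delta c^\top y)=A_{b\chi(y)}.
$$
By Taylor expansion,
$$
\ln\frac{A_1}{A_{-1}}=\sum_c\chi(c)\ln\cosh\Big(\delta\sum_lc_l\Big)=2^K\delta^K\tanh^{(K-1)}(0)+O(\delta^{K+2}).
$$
The odd-order derivatives of $\tanh$ at $0$ are the tangent numbers up to sign, and so are nonzero. Choose $b$ with $A_b<A_{-b}$. Then $\mathcal S=\mathcal S_b$ and $\lambda=(A_{-b}-A_b)/(A_{-b}+A_b)$ satisfy the claim. ∎

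### A.5 Proof of Lemma 4.3

Let $\mathcal R$ be the law of $K$ independent pairs of signs, each with uniform marginals and correlation $\nu$. In both experiments the pairs $(x_j,y_j)$ are independent given $(u,v,a,r)$. Their densities with respect to $\mathcal R$ are
$$
1+\rho r\chi(x)\quad\text{under }Q_0,\qquad
\frac{(1+\rho r\chi(x))(1-\lambda\chi(y))}{1-\lambda\rho\nu^Kr}\quad\text{under }Q_1. \tag{5}
$$

We have $(1-\lambda\rho\nu^Kr)^m\propto1-\omega r$. So the law of $(u,v,a,r)$ under $Q_1$ is its law under $Q_0$, reweighted by $(1+\omega\alpha uv)(1-\omega r)$. For $|I|\le k$, the conditional mean of this weight given $(u,v,a_I)$ is
$$
(1+\omega\alpha uv)(1-\omega\alpha uv)=1-\omega^2\alpha^2 ,
$$
which is a constant. Hence $(u,v,a_I)$ has the same law in both experiments. The probability that more than $k$ coordinates of $a$ are revealed is $O(\bar q^{\,k+1})$.

Outside that event, compare each view with a reference view in which $(u,v,a_I)$ has this common law and the pairs $(x_j,y_j)$ are drawn independently from $\mathcal R$. Each density in (5) equals $1$, plus $O(\lambda)$ multiples of $\chi(x)$ and $\chi(y)$, plus $O(\lambda^2)$.

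If all $K$ sites of $(x_j,y_j)$ are revealed, the density of the revealed part is $1+O(\lambda)$. If some site is hidden, then $\chi(x)$ and $\chi(y)$ have conditional mean zero under $\mathcal R$, and the density is $1+O(\lambda^2)$. The squared Hellinger distances in the two situations are $O(\lambda^2)$ and $O(\lambda^4)$.

Since $H^2$ is convex, and subadditive over products, the expected squared distance from either view to the reference is
$$
O\big(m\bar q^{\,K}\lambda^2+m\lambda^4\big)=O(\bar q^{\,k+1}+\lambda^2).
$$
The triangle inequality completes the proof. ∎

### A.6 Proof of Lemma 4.4

The dihedral group of order $8$ contains involutions $X,Y$ such that $Z=(XY)^2$ is also an involution. For bits $x,y$ we have $X^xY^yX^xY^y=Z^{xy}$. So $z=\mathrm{NAND}(x,y)$ exactly when $X^xY^yX^xY^yZ^z=Z$.

Expand each power as a product over the shares. The condition becomes $g_{0,1}\cdots g_{0,J}=Z$, where $J\le5t$ and each $g_{0,j}$ depends on one share. A share occurs in at most four positions.

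For $1\le i\le t$ and $1\le j\le J$, impose the relation
$$
g_{i,j}=r_{i,j-1}^{-1}\,g_{i-1,j}\,r_{i,j}.
$$
Here $r_{i,0}=r_{i,J}=1$, and the last row is fixed as $(g_{t,1},\dots,g_{t,J})=(1,\dots,1,Z)$. Each of the other group elements is encoded by three internal bits.

**(a)** Each relation involves a bounded number of bits, so a NAND circuit of bounded size tests it. Introduce an internal bit for each gate of that circuit. On bits, the polynomial $xy-2xz-2yz+3z$ vanishes when $z=xy$, and is at least $1$ otherwise. Replacing $z$ by $1-z$ gives a penalty for NAND. The constraint is the sum of these penalties, plus one minus the output bit. The new bits are uniquely determined by the bits of the relation. Every bit occurs in at most four constraints.

**(b)** The relations force all rows to have the same product, so a solution requires $g_{0,1}\cdots g_{0,J}=Z$. In that case, the solutions correspond exactly to the choices of $r$ with
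$$
r_{1,j}\cdots r_{t,j}=(g_{0,1}\cdots g_{0,j})^{-1}\qquad(1\le j<J).
$$
There are $8^{(t-1)(J-1)}$ of them.

**(c)** Fewer than $t$ constraints miss some row $i^*$. By the description in (b), the elements $r_{i,j}$ with $i\ne i^*$ and $1\le j<J$ are independent and uniform, whatever the shares are. The bits of a constraint $(i,j)$ with $i<i^*$ are determined by these elements and by the single share in $g_{0,j}$. The bits of a constraint with $i>i^*$ are determined by these elements alone, by working back from the last row. ∎

### A.7 Proof of Lemma 4.5

Take $n_0=T\Lambda$ cells of $B$ spins each, where $\Lambda$ and $B$ are chosen below. Let $M_i$ be the average spin in cell $i$, and use the weight
$$
\prod_{i\le n_0}e^{\beta BM_i^2/2}\ \prod_{i<n_0}e^{\Lambda M_iM_{i+1}} .
$$
This is an Ising model of width at most $\beta+2\Lambda/B$. Terminal $j$ is a spin in cell $j\Lambda$.

Let $\varphi(x)$ be $\beta x^2/2$ plus the entropy of a sign with mean $x$. Since $\beta>1$, the maximizers of $\varphi$ are two points $\pm x_*$ with $0<x_*<1$, and both are nondegenerate. So $\varphi(x)\le\varphi(x_*)-c(|x|-x_*)^2$ for some $c>0$. By the entropy bounds on binomial coefficients, a cell on its own satisfies $\big||M_i|-x_*\big|>1/\Lambda$ with probability $O(B^2e^{-cB/\Lambda^2})$.

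The interaction between the cells multiplies any probability by at most $e^{2\Lambda n_0}$. Therefore every $|M_i|$ lies within $1/\Lambda$ of $x_*$, except with probability
$$
\epsilon_1=O\big(n_0B^2e^{2\Lambda n_0-cB/\Lambda^2}\big).
$$
For large $\Lambda$, this window is contained in $[x_*/2,(1+x_*)/2]$.

Given the values $|M_i|$ in the window, the signs of the $M_i$ form an Ising chain with couplings at least $\Lambda x_*^2/4$. They are all equal except with probability $\epsilon_2=n_0e^{-\Lambda x_*^2/2}$. By symmetry, their common sign is uniform.

Condition on all $M_i$ lying in the positive window. They then form a Markov chain, with transition probabilities proportional to $e^{\Lambda MM'}w_i(M')$ for some weights $w_i$. Two states in the window differ by at most $2/\Lambda$. So any two rows of a transition matrix agree up to a factor of $e^4$, and $\Lambda$ steps contract total variation by $(1-e^{-4})^\Lambda$.

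Given all the $M_i$, the terminals are independent with means $M_{j\Lambda}$. Let $b_j$ be the mean of $M_{j\Lambda}$ in the conditioned chain. Revealing the terminals one at a time shows that their law is within $\epsilon_3=T(1-e^{-4})^\Lambda$ of the product law with means $b_j$. The negative window is symmetric.

The law of the terminals is thus within $\epsilon_1+\epsilon_2+\epsilon_3$ of the stated mixture, with $b_0=x_*/2$. The mixture gives each configuration probability at least $((1-x_*)/4)^T$. Choose $\Lambda=O(T+R)$, and then $B=\mathrm{poly}(T,R)$, large enough that the total error is at most $e^{-R}((1-x_*)/4)^T$ and $2\Lambda/B\le s$. ∎

### A.8 Proof of Lemma 4.6

Let $\eta=\sqrt q$, and consider first two signs with means $x,y\in(-1,1)$. After flipping, their means are $\eta x$ and $\eta y$, and their squared Hellinger distance is
$$
\tfrac14\eta^2(x-y)^2\big(\phi(\eta)+\phi(-\eta)\big),\qquad\phi(\eta)=\big(\sqrt{1+\eta x}+\sqrt{1+\eta y}\big)^{-2}.
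$$
The function $\phi$ is convex, being a negative power of a positive concave function. So $\phi(\eta)+\phi(-\eta)\le\phi(1)+\phi(-1)$. Flipping therefore multiplies $H^2$ by at most $q$, whereas erasure multiplies it by exactly $q$.

Equivalently, the affinity after flipping is at least the affinity after erasure. By continuity and homogeneity, this holds for any two nonnegative measures on $\{\pm1\}$. Apply it to one coordinate, separately for each value of the other corrupted coordinates, and sum over those values. Changing the corruption of the coordinates one at a time gives the lemma. ∎
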